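\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\strips}{\textsf{STRIPS}}
\newcommand{\plansat}{\textsf{PLANSAT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\npconp}{\ensuremath{\mathrm{NP}\cap\mathrm{coNP}}}

\title{On the Complexity of Planning\\ When Every Plan Can Be Adapted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how hard \strips\ planning can be when plan adaptation is easy:
from any plan for any instance, every instance obtained by a fixed number
of changes to the initial state and goal can be solved in time polynomial
in the instance and the old plan. If actions are reversible, or adaptation
lengthens plans by at most an additive polynomial, planning from scratch is
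then polynomial too. If solvable instances have plans of polynomial length,
plan existence is in \npconp\ and plan generation reduces to TFNP, and
every problem in these two classes can be encoded in this way. Without
these restrictions, plan existence can be PSPACE-complete, even if
adaptation lengthens plans by only a constant factor and an additive
polynomial.
\end{abstract}

\section{Introduction}

A case-based planner solves a new instance with the help of a plan found
earlier for a similar one. Liberatore \cite{libe-cbp} formalized this step
as a problem in which the old plan is a hint, which the planner may use in
any way or ignore:

\begin{description}
\item[\textnormal{\textsc{Instance:}}] a \strips\ instance $D$;
\item[\textnormal{\textsc{Hint:}}] an instance $D_o$ close to $D$, and a
plan $P_o$ for $D_o$;
\item[\textnormal{\textsc{Question:}}] does $D$ have a plan?
\end{description}

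He proved that this problem is PSPACE-complete even when the two instances
differ in one condition. The reduction adds an operator that achieves the
goal at once, and then disables it. It shows that there are sets of
operators for which an old plan is useless.

A planner, however, is usually built for given operators, and sees only the
initial state and the goal vary. We therefore ask the opposite question.
\emph{Are there operators for which an old plan always makes planning easy,
although planning from scratch is hard? If so, how hard can it be?} We call
a set of conditions together with a set of operators a \emph{frame}, and
say that a class of frames is \emph{adaptable} if the new instance can
always be solved in polynomial time from the hint. This is a strong
requirement. It covers every initial state, every goal and every old plan,
and nothing is stored besides the plan and its instance.

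There is a tempting argument that the answer is no. The empty goal has the
empty plan, and any goal can be built by adding one literal at a time, so a
linear number of adaptations solves any instance. The argument has a gap:
the output of each adaptation is the input of the next, and the plans may
grow. We determine how much this gap matters.

\begin{center}
\begin{tabular}{ll}
\hline
Assumption on an adaptable class & Hardest possible plan existence\\
\hline
reversible actions & P\\
adaptation adds polynomially many steps & P\\
plans of polynomial length & \npconp\\
none & PSPACE-complete\\
\hline
\end{tabular}
\end{center}

The third line means that plan existence is always in \npconp, and that
every language in \npconp\ is polynomially equivalent to plan existence for
some such class. In particular, among classes with short plans, no NP-hard
class is adaptable unless $\mathrm{NP}=\mathrm{coNP}$, but some adaptable
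class is as hard as factoring.

The upper bounds have short proofs. Most of the paper is devoted to the
construction that attains the last two lines. Its difficulty is that every
condition may appear in the initial state and in the goal. Any machinery
that we add to a frame thus creates new instances, whose plans must be
adaptable as well.

\section{Preliminaries}

We use propositional \strips\ with negative preconditions and goals, for
which plan existence is PSPACE-complete \cite{byla-94}. A \emph{frame} is a
pair $\langle\mathcal P,\mathcal O\rangle$ of a set of Boolean conditions
and a set of operators. A \emph{state} assigns a value to each condition. A
\emph{term} is a consistent set of literals. An operator consists of two
terms, its precondition and its effect. It can be executed in the states
that satisfy the first, and it makes the second true. An \emph{instance}
adds to a frame an initial state $I$ and a term $G$, the goal. A
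\emph{plan} is a sequence of operators that can be executed from $I$ and
ends in a state satisfying $G$. The problem of deciding whether a plan
exists is \plansat. To \emph{solve} an instance is to return a plan or
report correctly that there is none; this is also called \emph{plan
generation}.

The \emph{distance} between two instances over the same frame is the number
of conditions whose initial values differ, plus the number of conditions
whose status in the goal (true, false or unmentioned) differs. A
\emph{case} is a pair $\langle D_o,P_o\rangle$ in which $P_o$ is any plan
for $D_o$, written out in full.

A \emph{class} is a polynomial-time recognizable set of frames. Its
instances are all instances over these frames. For a constant $k\geq1$, a
class is \emph{$k$-adaptable} if an algorithm, given a case $\langle
D_o,P_o\rangle$ and an instance $D$ of the class at distance at most $k$
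from $D_o$, solves $D$ in time polynomial in the size of this input. The
class is \emph{weakly $k$-adaptable} if such an algorithm decides whether
$D$ has a plan. Weak adaptability is tractability of the problem displayed
in the Introduction.

A class has \emph{short plans} if its solvable instances have plans of
polynomially bounded length. A frame is \emph{reversible} if reachability
between its states is symmetric. TFNP \cite{megi-papa-91} is the class of
search problems in which every input has a solution, and solutions have
polynomial length and can be checked in polynomial time. We write $\poly$
for a polynomial in the size of the frame or formula at hand. It may depend
on $k$, but never on the old plan.

\section{Results}

We begin with two situations in which the argument of the Introduction can
be completed.

\begin{theorem}\label{th-easy}
\begin{enumerate}
\item[(a)] If a class of reversible frames is weakly $1$-adaptable, its
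\plansat\ problem is in {\rm P}. If it is $1$-adaptable, its instances can
be solved in polynomial time.
\item[(b)] If a class is $1$-adaptable by an algorithm whose plans have
length at most $|P_o|+\poly$, its instances can be solved in polynomial
time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the goal be $\{l_1,\dots,l_n\}$, and let $G_i=\{l_1,\dots,l_i\}$. If
some $G_i$ has no plan, neither has $G_n$. For (b), start from the empty
plan for $G_0$ and adapt it to $G_1,\dots,G_n$ in turn. All these plans
have length at most $n\cdot\poly$.

For (a), we maintain a state $s$ that is reachable from $I$ and satisfies
$G_{i-1}$. By reversibility, the same states are reachable from $s$ and
from $I$. If $s$ satisfies $l_i$, we keep it. Otherwise, consider any goal
$H$ whose only literal false in $s$ is $l_i$. We can decide in polynomial
time whether $H$ can be achieved from $s$, using as a hint the empty plan
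from $s$ to $H\setminus\{l_i\}$.

Start with $H=G_i$, and answer no if it cannot be achieved. Then go through
the conditions not mentioned in $G_i$. For each, add to $H$ the literal
that is true in $s$, provided that $H$ remains achievable. A reachable
state that satisfies the final $H$ must disagree with $s$ on every rejected
condition. Hence there is exactly one such state, we know it, and it
becomes the new $s$. If the class is $1$-adaptable, we also obtain a plan
of polynomial length for each of these at most $n$ steps, and we
concatenate them.
\end{proof}

Without reversibility, committing to $s$ may lead to a dead end. If plans
are short, however, we can guess a plan instead of building it.

\begin{theorem}\label{th-upper}
If a weakly $1$-adaptable class has short plans, its \plansat\ problem is
in \npconp, and its plan generation problem reduces to a problem in
{\rm TFNP}.
\end{theorem}

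\begin{proof}
Define $G_i$ as above. A \emph{certificate} is an index $i$ and a plan $P$
from $I$ to $G_i$, within the polynomial length bound, such that either
$i=n$, or the adaptation algorithm with hint $P$ reports that $G_{i+1}$ has
no plan. Certificates can be checked in polynomial time. One always exists:
take the largest $i$ for which $G_i$ has a plan. A certificate with $i=n$
contains a plan for the instance, and one with $i<n$ proves that there is
none.
\end{proof}

We now show that this bound is attained, and that without short plans
adaptability implies no bound better than PSPACE. When the literals of a
hard goal are added one at a time, the difficulty must not appear all at
once. Our frames spread it out by allowing a plan to forge the value of a
condition, at the price of a token. Successive tokens take exponentially
longer to earn. An old plan therefore either leaves cheap tokens unearned,
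which can pay for the change, or is so long that we can afford exhaustive
search. Forgery leaves a permanent trace, so that some goals can only be
achieved honestly. States in the middle of earning a token are themselves
possible initial states and goals. For this reason the mechanism is
repeated on many levels, each serving those above it.

The building blocks are the following systems. A \emph{switch system} has
Boolean variables, called switches, and rules $(x,\tau)$, where $\tau$ is a
term that does not mention the switch $x$. The rule allows $x$ to be
toggled when $\tau$ holds. This defines an undirected graph on the
assignments, which we call \emph{configurations}. We write $\zero$ and
$\one$ for the two constant configurations. A \emph{cost} gives an integer
to each literal, and the cost of an assignment is the sum over its true
literals. The \emph{minimization problem} is, given a configuration and a
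cost, to find a cheapest configuration in the same component and a walk to
it.

Let $\psi$ be a nonempty CNF formula over $y_1,\dots,y_r$, with clauses
numbered $r+1,\dots,M$. The \emph{verifier} $V(\psi)$ has switches
$y_i,y_i'$ for $i\leq r$, switches $c_1,\dots,c_M$, and a switch $g$. Its
rules allow toggling:
\begin{enumerate}
\item[(V1)] any switch other than $g$, if $g=1$;
\item[(V2)] $y_i$ or $y_i'$, if $c_i=0$;
\item[(V3)] $c_j$, if $c_1,\dots,c_{j-1}$ are $1$ and $c_{j+1},\dots,c_M$
are $0$, provided that $y_j=y_j'$ when $j\leq r$, and that $y$ satisfies
clause $j$ or falsifies a later clause when $j>r$;
\item[(V4)] $g$, if $c_M=1$, or $c_j=0$ and $c_{j+1}=1$ for some $j$, or
$c_i=1$ and $y_i\neq y_i'$ for some $i\leq r$.
\end{enumerate}
Each item amounts to polynomially many rules.

\begin{lemma}\label{le-verifier}
In $V(\psi)$:
\begin{enumerate}
\item[(a)] every walk from $\zero$ to a configuration with $g=1$ visits a
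configuration in which $y$ is a model of $\psi$;
\item[(b)] given a model of $\psi$, a walk from any configuration to $\one$
can be found in polynomial time;
\item[(c)] minimization takes polynomial time if a model of $\psi$ is
given, or if $\psi$ is known to be unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a configuration \emph{proper of height $j$} if $g=0$, $c=1^j0^{M-j}$,
and $y_i=y_i'$ for all $i\leq\min(j,r)$. Call it \emph{low} if, in
addition, $y$ falsifies a clause of index greater than $j$. All other
configurations, proper or not, are \emph{high}.

From a low configuration we reach $\zero$ by clearing $c$ with (V3) and
then using (V2). From a high one we reach $\one$. Indeed, if it is not
proper, then $g$ is $1$ or can be toggled, after which (V1) applies. If it
is proper, we copy $y_i$ to $y_i'$ for $j<i\leq r$, raise the height to
$M$, and toggle $g$. These walks are found in polynomial time.

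Only (V2) and (V3) apply to a low configuration. Rule (V2) requires $j<r$,
and its result is low unless the new $y$ is a model. Rule (V3) changes the
height by one and gives a proper configuration. It cannot raise the height
to the index of the last falsified clause, so the result is low. Since
$\zero$ is low unless its $y$ is a model, this proves (a). Given a model,
(V2) leads from $\zero$ to a high configuration, which proves (b).

If $\psi$ has a model, the graph is connected, and we minimize each switch
separately. If it has none, the components are the low and the high
configurations. To minimize over the low ones, try each height and each
later clause to be falsified; the pairs $(y_i,y_i')$ are then independent.
For the high ones, first minimize over the configurations that are not
proper, which are the models of polynomially many terms. Next, fix a
cheapest value for each $y_i$ and $y_i'$. A proper high configuration has
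height greater than $r$. If it differs from one of the fixed values,
toggling that switch makes it improper without raising its cost. Hence only
one further candidate for each height has to be examined.
\end{proof}

For $j\geq1$, the \emph{lock} $\Lambda_j(\varphi)$ is $V(\varphi)$ with new
switches $z_1,\dots,z_j$, to which (V1) also applies, and the following new
rules. The switch $z_1$ can always be toggled. For $i>1$, the switch $z_i$
can be toggled if $z_{i-1}=1$ and $z_1=\dots=z_{i-2}=0$. Finally, $g$ can
be toggled if $z_j=1$. We call a model of $\varphi$ a \emph{key}. The lock
can be opened, that is, $g$ can be set, either slowly or with a key.

\begin{lemma}\label{le-lock}
In $\Lambda_j(\varphi)$:
\begin{enumerate}
\item[(a)] a walk of length at most $2^j+\poly$ from any configuration to
$\one$ can be found in time $2^j\cdot\poly$, and given a key, a walk to
$\one$ can be found in polynomial time;
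\item[(b)] every walk from $\zero$ to a configuration with $g=1$ has at
least $2^{j-1}$ steps, or visits a configuration in which $y$ is a key.
\end{enumerate}
\end{lemma}

\begin{proof}
The new rules for $z$ are those of the Chinese rings puzzle. Their graph is
a path through all $2^j$ values in reflected Gray code order. It starts at
zero, and $z_j=1$ exactly on its second half. For (a), walk until $z_j=1$,
set $g$ and use (V1). With a key, use Lemma~\ref{le-verifier}(b) and (V1).
For (b), consider the first step that sets $g$. Before it, (V1) does not
apply. If this step uses $z_j=1$, the walk has crossed half of the path.
Otherwise, erasing $z$ gives a walk in $V(\varphi)$, and
Lemma~\ref{le-verifier}(a) applies.
\end{proof}

We can now define the frame $F_k(B,\varphi)$, for a switch system $B$ with
$m\geq1$ switches and a CNF formula $\varphi$. It has \emph{levels}
$1,\dots,m+1$. Level $m+1$ contains $B$. Level $i\leq m$ contains its own
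copies of $\Lambda_1(\varphi),\dots,\Lambda_i(\varphi)$. We call $B$ and
the locks the \emph{units}. Let
\[
N=m(m+1)/2,\qquad R=N+2,\qquad d=k+1,
\]
so that $N$ is the number of locks. The frame stores the following
\emph{bits}:
\begin{itemize}
\item for each switch $x$ of each unit, a bit $b_x$ followed by $R$ further
bits;
\item for each lock, a \emph{receipt} of $R$ bits, which we count as part
of the unit;
\item for each level $i\leq m$, a \emph{flag} $f_i$.
\end{itemize}
Each bit is represented by $d$ conditions, its \emph{copies}. We say that
the bit is $0$ or $1$ if all its copies have that value, and that it is
\emph{cracked} otherwise. An assignment to all these conditions is called
\emph{data}. The copies of the last bit of a receipt are called
\emph{tokens}.

The intended values of the $R+1$ bits of a switch are the patterns
\[
\pi_0=0\,0^R,\qquad
\pi_{h+1}=1\,1^h0^{R-h}\quad(0\leq h\leq R),\qquad
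\pi_{R+2}=0\,1^R .
\]
Consecutive patterns differ in one bit. The switch is \emph{off} in
$\pi_0$, \emph{on} in $\pi_{R+2}$, and \emph{in transit} in the others. A
term over switches \emph{holds} if its positive switches are on and its
negative ones are off. A receipt with value $1^h0^{R-h}$ has \emph{length}
$h$. It is \emph{empty} if $h=0$, \emph{full} if $h=R$, and \emph{partial}
otherwise.

Data are \emph{regular} if they pass all of the following \emph{tests}:
\begin{enumerate}
\item[(T0)] for each bit: it is not cracked;
\item[(T1)] for each switch: its bits form one of the patterns;
\item[(T2)] for distinct switches $x,x'$ of a unit: $b_x=0$ or $b_{x'}=0$;
\item[(T3)] for each switch $x$: $b_x=0$, or $\tau$ holds for some rule
$(x,\tau)$;
\item[(T4)] for each lock: its receipt is empty or full, or it is partial
and $g$ is on;
\item[(T5)] for each $i\leq m$: $f_i=1$, or all bits of the units of level
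$i$ are $0$.
\end{enumerate}
Number the individual tests $1,\dots,C$, repeating some so that $C+2$ is a
power of two. Each test is a DNF of polynomial size.

A \emph{move} flips all copies of one bit. A move at level $i$ requires
$f_1=\dots=f_{i-1}=0$, and is of one of three kinds. The last two also
require $f_i=1$ when $i\leq m$.
\begin{enumerate}
\item[(M1)] If $i\leq m$, and $f_i$ and all other bits of the level are
$0$, set $f_i$ to $1$.
\item[(M2)] Change a switch $x$ from a pattern to the next or the previous
one, provided that $\tau$ holds for some rule $(x,\tau)$, that $b_{x'}=0$
for all other switches $x'$ of the unit, and that the receipt of the unit,
if it has one, is empty or full.
\item[(M3)] Change the receipt of a lock from length $h<R$ to length $h+1$,
provided that its switch $g$ is on.
\end{enumerate}
The preconditions of a move ensure that every test that mentions the
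flipped bit is passed both before and after it. Therefore, \emph{a move
never changes the set of failed tests}.

A precondition cannot say that the data are regular, so the tests are
checked in sequence. The remaining conditions of the frame encode in binary
a \emph{pointer} $p\in\{0,\dots,C,\bot\}$. A state is thus a pair $(u,p)$
of data and pointer. The operators are:
\begin{description}
\item[check:] if $p=j-1$ and test $j$ is passed, set $p=j$;
\item[reset:] if $p\neq\bot$, set $p=0$;
\item[retreat:] if $p\neq\bot$ and test $q$ is a failed test of kind (T0),
set $p$ to any number less than $q$;
\item[move:] if $p=C$, perform a move and set $p=0$;
\item[close:] set $p=\bot$;
\item[erase:] if $p=\bot$, make any copy of a receipt bit false;
\item[spend:] if $p=\bot$, make a true token false and flip one other data
condition;
\item[exit:] if $p=\bot$, make $d$ true tokens false and set $p$ to any of
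$0,\dots,C$, provided that the resulting data have a cracked bit.
\end{description}
For fixed $k$, each item expands into polynomially many \strips\ operators,
and the frame can be built in polynomial time.

A state is \emph{live} if its data are regular and $p\neq\bot$, and
\emph{dead} otherwise. Only close leads from a live state to a dead one. To
describe what can be done in dead states, define the \emph{price}
$\eps(u,v)$ of changing data $u$ into $v$ as the sum, over all data
conditions $e$, of
\[
\begin{cases}
v(e)-u(e) & \text{if $e$ is a token,}\\
\max(0,\,v(e)-u(e)) & \text{if $e$ is any other copy of a receipt bit,}\\
|v(e)-u(e)| & \text{otherwise.}
\end{cases}
\]
Each of these expressions satisfies the triangle inequality, and hence so
does $\eps$. Flipping one condition has price at most $1$. For a term $H$
over the data conditions, let $\eps(u,H)$ be the minimum of $\eps(u,v)$
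over all $v$ that satisfy $H$. The minimum can be taken separately for each
condition. As a function of $u$, it is therefore a cost in the sense
defined above.

\begin{lemma}\label{le-dead}
\begin{enumerate}
\item[(a)] No live state is reachable from a dead state.
\item[(b)] If a state with data $v$ is reachable from a dead state $(u,p)$,
then $\eps(u,v)\leq d$, and $\eps(u,v)\leq0$ if $p=\bot$. Conversely, if
$\eps(u,v)\leq0$, a plan from $(u,\bot)$ to $(v,\bot)$ can be found in
polynomial time.
\item[(c)] From a goal $G$ we can compute in polynomial time a set
$\mathcal H$ of terms such that $G$ can be achieved from $(u,\bot)$ if and
only if $\eps(u,H)\leq0$ for some $H\in\mathcal H$. In that case a plan can
be found in polynomial time.
\item[(d)] Instances with a dead initial state can be solved in polynomial
time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pointer leaves $\bot$ only by exit, which produces irregular data.
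While $p\neq\bot$, the set of failed tests does not change.

(b) After a move in a dead state, the pointer is smaller than the index of
some failed test. Check, reset and retreat preserve this property, which
excludes $p=C$. Hence there is an exit between any two moves. If $p=\bot$
at the start, there is also one before the first move. A move has price
$d$, an exit has price $-d$, and the other operators have price at most
$0$. The triangle inequality gives both bounds.

Conversely, if $\eps(u,v)\leq0$, pair each condition that contributes $1$
with a different token that contributes $-1$, and use spend on each pair.
The remaining differences are removed by erase.

(c) Take a plan from $(u,\bot)$, and consider the part after its last state
with pointer $\bot$. If this part is not empty, it begins with an exit and
contains at most one move. If it contains no move, a single exit has the
same result. Suppose it contains one. The data have a cracked bit, so after
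the move the pointer stays below the index of some failed test of kind
(T0). The same result is then obtained by an exit to $p=C$, the move, and
one retreat.

We may thus assume that this final part has at most three operators. For
each sequence of at most three operators, the states from which it is
executable and achieves $G$, if there are any, are described by a term
computable in polynomial time. Let $\mathcal H$ consist of the data parts
of those terms that allow $p=\bot$, and apply (b).

(d) If $p=\bot$, use (c). Otherwise at most one move precedes the first
close, so only polynomially many states are reachable without closing.
Enumerate them, test $G$ on each, and apply (c) to the data of each.
\end{proof}

We turn to live states. A \emph{run} is a sequence of moves starting from
regular data. One live state is reachable from another if and only if a run
leads from the data of the second to those of the first. A run of $\ell$
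moves gives a plan of length at most $(C+1)(\ell+1)$, whatever the initial
and final values of the pointer in $0,\dots,C$. Conversely, a plan that
performs $\ell$ moves in live states has length at least $(C+1)(\ell-1)$.

Replace each edge in the graph of a unit by a path of $R+2$ edges. By
(T1)--(T3), in regular data the switches of the unit describe a vertex of
this subdivided graph, which we call the \emph{point} of the unit. Moves of
kind (M2) follow its edges. A point of a lock is \emph{open} if $g$ is on.

The \emph{active level} of regular data is the least $a$ with $f_a=1$, or
$m+1$ if all flags are $0$. All bits below the active level are $0$, and
the levels above it can no longer move. In particular, the levels of the
moves in a run never increase.

\begin{lemma}\label{le-runs}
Let $s$ and $u$ be regular data, and let $a$ be the active level of $s$. A
run from $s$ to $u$ exists if and only if:
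\begin{enumerate}
\item[(i)] $u$ agrees with $s$ above level $a$, and has $f_a=1$ if
$a\leq m$;
\item[(ii)] for each lock at a level at most $a$, the lengths $h$ and $h'$
of its receipt in $s$ and $u$ satisfy $h\leq h'$, and its two points are
equal if $0<h\leq h'<R$;
\item[(iii)] if $a=m+1$, the two points of $B$ are connected.
\end{enumerate}
Suppose these hold, and that for each unit at a level at most $a$ we are
given a walk between its two points, which visits an open point if the unit
is a lock with $h=0$ and $h'=R$. Then a run can be built in time polynomial
in the frame and the walks. Its length is at most that of the walks plus
$\poly$.
\end{lemma}

\begin{proof}
The conditions are necessary because flags and receipts never decrease, and
the point of a lock cannot change while its receipt is partial. If they
hold, the required walks exist by (iii) and Lemma~\ref{le-lock}(a).

Process the levels $a,a-1,\dots,1$ in this order. If $i<a$ and $f_i=0$ in
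$u$, then level $i$ is zero in both $s$ and $u$, and we skip it. Otherwise
set the flag if necessary, and treat the units one by one. For $B$, and for
a lock with $h=R$ or $h'=0$, follow the walk. If $h=0<h'$, follow the walk
and fill the receipt at an open point. When $h'<R$ we do so at the last
point, which is open by (T4). If $0<h<R$, the first point is open. Fill the
receipt to $h'$ there, and follow the walk if $h'=R$.
\end{proof}

Call a set of pairs $(B,\varphi)$ \emph{keyed} if one polynomial-time
algorithm solves the minimization problem for $B$ when given the pair and
any model of $\varphi$. Nothing is required of pairs in which $\varphi$ is
unsatisfiable. In the next two lemmas, the frame is $F_k(B,\varphi)$ for a
pair from a keyed set.

\begin{lemma}\label{le-search}
An instance whose initial state is live, with active level $a$, can be
solved in time $2^a\cdot\poly$. The plan returned performs a run of
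$O(2^aR)+\poly$ moves, followed by polynomially many operators. Given a
key, the instance can be solved in polynomial time.
\end{lemma}

\begin{proof}
We first show how to minimize a cost over the data $u$ described in
Lemma~\ref{le-runs}. The levels are independent. A level below $a$ is
either zero or has flag $1$. In the second case, and at level $a$, the
units are independent. It thus suffices to minimize over a single unit.

For a lock, try each length $h'\geq h$ of the receipt. If $0<h\leq h'<R$,
the point is fixed. Otherwise, try the possibility that no switch is in
transit, and each choice of a rule $(x,\tau)$ with a transit pattern for
$x$. This choice fixes some switches, and a partial receipt also requires
$g$ to be on. Discard the inconsistent choices. Each remaining switch can
be chosen on or off independently.

The unit $B$ has to be considered only if $a=m+1$. We try the same choices
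of a switch in transit. A point inside an edge lies in the component of the
ends of that edge. Each choice is therefore a minimization problem for $B$,
in which $x$ has cost zero and $\tau$ is enforced by large costs; we
discard the choice if the optimum violates $\tau$. This problem is solved
by breadth-first search in time $2^m\cdot\poly$, or in polynomial time with
a key.

A plan that does not use close exists if and only if $G$ allows a pointer
other than $\bot$ and some such $u$ violates no data literal of $G$. By
Lemma~\ref{le-dead}(c), a plan that uses close exists if and only if
$\eps(u,H)\leq0$ for some such $u$ and some $H\in\mathcal H$. These are
polynomially many minimizations of a cost.

Once $u$ is found, we build the run by Lemma~\ref{le-runs}. In each lock we
use a walk through $\one$, given by Lemma~\ref{le-lock}(a). With a key this
takes polynomial time. Without one, the bounds follow from
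$\sum_{i\leq a}\sum_{j\leq i}2^j=O(2^a)$, since each step between
configurations takes $R+2$ moves.
\end{proof}

The next lemma is the central one. It shows that the old plan either pays
for this search or makes it unnecessary.

\begin{lemma}\label{le-adapt}
Given a case $\langle D_o,P_o\rangle$ and an instance $D$ at distance at
most $k$ from $D_o$, we can solve $D$ in time polynomial in the frame and
$|P_o|$. The plan returned has length $O(|P_o|)+\poly$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le-dead}(d), we may assume that the initial state of $D$ is
live. Let $s$ be its data, $a$ their active level, and $G$ the goal of $D$.
We first extract from $P_o$ a run $\rho$ from $s$ to some $w$, and data $t$
satisfying the data literals of $G$, such that
\begin{equation}\label{eq-near}
\eps(w,t)\leq 2d-1 .
\end{equation}

Let the two instances differ by $k_1$ changes in the initial state and
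$k_2$ in the goal, so that $k_1+k_2\leq d-1$. Let $t_o$ be the data at the
end of $P_o$. We obtain $t$ from $t_o$ by at most $k_2$ flips. If the
initial state of $D_o$ is dead, let $\rho$ be empty and $w=s$.
Lemma~\ref{le-dead}(b) gives $\eps(w,t)\leq k_1+d+k_2\leq2d-1$. If it is
live, its data are $s$, because distinct regular data differ in at least
$d$ conditions. Let $\rho$ then consist of the moves of $P_o$ before its
first close, or of all its moves if there is none. We have
$\eps(w,t_o)\leq0$, and so $\eps(w,t)\leq k_2$. This establishes
(\ref{eq-near}).

If the switches $y$ of some lock form a key at some time during $\rho$, we
finish by Lemma~\ref{le-search}. Assume that they never do. Let $j$ be the
largest index such that the lock $\Lambda_j$ of level $a-1$ has a nonempty
receipt in $w$, and let $j=0$ if there is no such lock. Level $a-1$ is zero
in $s$. Hence, if $j>0$, the run $\rho$ takes this lock from $\zero$ to an
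open point, and $|\rho|\geq2^{j-1}R$ by Lemma~\ref{le-lock}(b). In either
case,
\begin{equation}\label{eq-paid}
2^jR\leq2|\rho|+R .
\end{equation}

\emph{Case 1: $a\leq j+4$.} We solve $D$ by Lemma~\ref{le-search}. By
(\ref{eq-paid}), this takes polynomial time.

\medskip
From now on $a>j+4$. The locks $\Lambda_{j+1},\dots,\Lambda_{j+4}$ of level
$a-1$ then exist, and their receipts are empty throughout $\rho$. We change
$\rho$ so that it fills them. If $\rho$ does not set $f_{a-1}$, insert this
move after all moves of level $a$ and before all those of lower levels.
Immediately after $f_{a-1}$ is set, insert for each of the four locks a
walk from $\zero$ to $\one$, the filling of the receipt, and the walk back
to $\zero$. The later moves remain executable. Indeed, (M2) accepts a full
receipt as well as an empty one, and moves outside these four locks do not
read them.

By (\ref{eq-paid}), the new run has $O(|\rho|)+\poly$ moves and is found in
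polynomial time. Its final data $w^+$ differ from $w$ in four full receipts
and possibly one flag. Thus $\eps(w^+,w)\leq-4d+d$, and (\ref{eq-near})
gives
\begin{equation}\label{eq-spare}
\eps(w^+,t)\leq-d-1 .
\end{equation}

\emph{Case 2: $G$ allows $p=\bot$, or $t$ has a cracked bit, or $G$ leaves
some data condition unmentioned.} We reach $w^+$ and close. If $G$ allows
$p=\bot$, Lemma~\ref{le-dead}(b) takes us to $(t,\bot)$, which satisfies
$G$. Otherwise, flipping at most one condition of $t$ gives data $v$ that
have a cracked bit and satisfy the data literals of $G$. By
(\ref{eq-spare}), $\eps(w^+,v)\leq-d$. Hence at least $d$ tokens are true
in $w^+$ and false in $v$. Let $v'$ be $v$ with $d$ of them made true. Then
$\eps(w^+,v')\leq0$, so we can reach $(v',\bot)$. One exit produces $v$,
with a pointer allowed by $G$.

\medskip
\emph{Case 3: $G$ excludes $p=\bot$ and fixes the data to be $t$, which has
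no cracked bit.} No plan for $D$ can use close, since the data would have a
cracked bit from its last exit onwards. So $D$ has a plan if and only if a
run leads from $s$ to $t$. If $t$ is not regular, or violates (i) or (ii)
of Lemma~\ref{le-runs}, we report that there is no plan. Otherwise we
construct the walks required by that lemma, which also establishes (iii).

Neither $w$ nor $t$ has a cracked bit. Hence $\eps(w,t)=d(n_+-n_-)$, where
$n_+$ and $n_-$ count the bits whose copies contribute $1$ and $-1$,
respectively. Since $n_-\leq N$, inequality (\ref{eq-near}) gives
\[
n_+\leq N+1<R .
\]
Consequently, no switch is on in one of $w$ and $t$ and off in the other.
For each unit, choose a configuration that agrees with $w$ on the switches
not in transit in $w$, and with $t$ on those not in transit in $t$. Each of
the two points is this configuration or lies on an edge incident to it.
They are therefore joined by a walk of length at most $2(R+2)$, which we
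append to the walk of the unit in $\rho$. Finally, if a receipt is empty in
$s$ and full in $t$, then it is nonempty in $w$, again because $n_+<R$. The
walk of that lock in $\rho$ has thus visited an open point.
Lemma~\ref{le-runs} now gives a run from $s$ to $t$.

\medskip
In all cases, the plan performs a run of $O(|\rho|)+\poly$ moves, followed
by polynomially many operators. Since $|P_o|\geq(C+1)(|\rho|-1)$, its
length is $O(|P_o|)+\poly$.
\end{proof}

It remains to see that the frame is still as hard as $B$. For a
configuration $\alpha$ of $B$, let $[\alpha]$ be the live state in which
$B$ has point $\alpha$, and all other bits and the pointer are $0$. Let
$D(\alpha,\beta)$ be the instance with initial state $[\alpha]$ whose goal
is the complete state $[\beta]$. By Lemma~\ref{le-dead}(a), its plans visit
only live states. Hence $D(\alpha,\beta)$ has a plan if and only if
$\alpha$ and $\beta$ are connected in $B$, and every plan contains a walk
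between them.

\begin{theorem}\label{th-pspace}
For every fixed $k\geq1$ there is a class $\{F_1,F_2,\dots\}$, with $F_n$
computable in time polynomial in $n$, such that:
\begin{enumerate}
\item[(a)] the class is $k$-adaptable, with new plans of length
$O(|P_o|)+\poly$;
\item[(b)] its \plansat\ problem is {\rm PSPACE}-complete;
\item[(c)] unless the polynomial hierarchy collapses, no data structure of
polynomial size depending only on the frame allows this problem to be
decided in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
An AND/OR constraint graph is a graph of degree three in which the edges at
each vertex have weights $1,1,2$ or $2,2,2$. An orientation is legal if
each vertex has incoming weight at least $2$. Hearn and Demaine
\cite[Corollary~6]{hear-dema-05} proved that it is PSPACE-complete to
decide whether two legal orientations are joined by a sequence of single
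edge reversals through legal orientations. Whether both directions of an
edge satisfy its endpoints depends on at most four other edges. Such a
graph is therefore a switch system whose terms have at most four literals.

We now move the rules into the configuration, as is done for operators in
\cite[Lemma~2]{libe-cbp}. Let $U_n$ have $n$ ordinary switches. For each
ordinary switch $x$ and each term $\tau$ of at most four literals over the
other ordinary switches, add a switch $e_{x,\tau}$ that can never be
toggled, and the rule $(x,\tau\cup\{e_{x,\tau}\})$. The values of the new
switches select any system of the above kind with $n$ switches.

Let $F_n=F_k(U_n,\,y_1\wedge\neg y_1)$. The formula is unsatisfiable, so
the set of pairs is keyed, and Lemma~\ref{le-adapt} gives (a). The
instances $D(\alpha,\beta)$ give (b). A data structure as in (c) would be
polynomial advice for a PSPACE-complete problem, and
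$\mathrm{PSPACE}\subseteq\mathrm{P}/\poly$ implies that the hierarchy
collapses \cite{karp-lipt-80}.
\end{proof}

On these frames, every plan for a nearby instance makes planning
polynomial, whereas under the assumption in (c) no library of polynomial
size fixed in advance does. The running time is measured against the old
plan, which may be long. By Theorem~\ref{th-upper}, long plans are
unavoidable here unless $\mathrm{NP}=\mathrm{PSPACE}$. When the locks have
keys, all solvable instances have short plans, and we obtain the converse
of that theorem.

\begin{theorem}\label{th-short}
Fix $k\geq1$.
\begin{enumerate}
\item[(a)] For every language $L$ in \npconp, there is a $k$-adaptable
class with short plans such that $L$ many-one reduces to its \plansat\
problem, and this problem Turing reduces to $L$, both in polynomial time.
\item[(b)] Every problem in {\rm TFNP} reduces in polynomial time to plan
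generation for some $k$-adaptable class with short plans.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a string $\omega$, the Cook--Levin construction gives two CNF
formulae. The formula $\psi_\omega$ is satisfiable if and only if
$\omega\in L$. The models of $\varphi_\omega$ encode either a certificate
for $\omega\in L$ or a certificate for $\omega\notin L$. Thus
$\varphi_\omega$ is always satisfiable. From any of its models we either
compute a model of $\psi_\omega$ or learn that there is none. By
Lemma~\ref{le-verifier}(c), the pairs $(V(\psi_\omega),\varphi_\omega)$
form a keyed set.

Take the class of the frames $F_k(V(\psi_\omega),\varphi_\omega)$, with
$\omega$ recorded in the names of the conditions so that the class can be
recognized. It is $k$-adaptable by Lemma~\ref{le-adapt}. Since a key
exists, it has short plans by Lemmas~\ref{le-dead}(d) and~\ref{le-search}.
By Lemma~\ref{le-verifier}, $D(\zero,\one)$ has a plan if and only if
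$\omega\in L$.

Conversely, instances with a dead initial state are easy. For the others,
the proof of Lemma~\ref{le-search} decides plan existence without
constructing any walk. It needs only cheapest configurations in the
components of $V(\psi_\omega)$. The proof of Lemma~\ref{le-verifier} finds
these in polynomial time once we know whether $\omega\in L$.

(b) Let the models of $\varphi_\omega$ encode the solutions for the input
$\omega$, and use the frames $F_k(V(\varphi_\omega),\varphi_\omega)$. As
before, the class is $k$-adaptable and has short plans. The instance
$D(\zero,\one)$ has a plan. By Lemma~\ref{le-verifier}(a), a solution for
$\omega$ can be read from the execution of any such plan.
\end{proof}

\section{Conclusions}

An old plan can reduce a PSPACE-complete planning problem to a polynomial
one, for all initial states and goals at once. With short plans, the most
it can remove is the hardness of \npconp\ for plan existence, and that of
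TFNP for plan generation. Theorem~\ref{th-easy} identifies two features
that any such gain needs. Some actions must be irreversible, and the
planner must be free to lengthen the plan by more than an additive
polynomial. Theorem~\ref{th-pspace} shows that a constant factor is enough.

The closest earlier results are negative. Nebel and Koehler
\cite{nebe-koeh-95} showed that conservative plan modification is as hard
as generation, and sometimes harder, in the fragments of \strips\ that they
considered, even for similar goals. Liberatore dropped conservatism, and
proved hardness for unrestricted operators \cite{libe-cbp} and for
operators with positive effects \cite{libe-mod}. Our
Theorems~\ref{th-easy} and~\ref{th-upper} add no operator, and so apply to
every class of frames that meets their hypotheses. The idea behind
Theorem~\ref{th-easy}(b), of reaching a hard instance from a trivial one by
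small modifications, is not ours. As far as we recall, it appears for goals
in \cite{nebe-koeh-95}, and it is standard in reoptimization
\cite{bock-etal-08}.

The known positive results change the problem in some way. Liberatore's
result for a constant number of changes \cite{libe-cbp} stores in the case
precomputed information about all nearby instances. De Haan,
Roub\'{\i}\v{c}kov\'a and Szeider \cite{haan-etal-13} obtain
fixed-parameter tractability by restricting the steps that may be added to
the old plan. Bylander \cite{byla-96} shows an advantage of modification on
random instances. In Theorems~\ref{th-pspace} and~\ref{th-short}, the hint
is an arbitrary plan, and the algorithm is correct and complete on every
nearby instance. We know of no earlier separation of adaptation from
generation of this kind.

Our frames are artificial, they depend on $k$, and the number of
preconditions and effects of their operators is not bounded. We leave open
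whether the separation holds for operators of bounded size. It would also
be interesting to find a class of practical origin that is adaptable
without being easy. If it has short plans, Theorem~\ref{th-upper} shows
that it cannot be NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.

\end{document}
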